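# Online Convex Optimisation: The Price of Not Knowing the Segmentation, for Every Class of Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study switching regret in online convex optimisation with an arbitrary class of bounded convex losses. Let $V(n)$ be the minimax static regret of the class. A learner who is told a segmentation with segment lengths $\Lambda_k$ can guarantee switching regret $\sum_k V(\Lambda_k)$, and no less. For Lipschitz losses it is known that one algorithm matches this, up to a constant, on all segmentations at once. We determine what happens in general. For every class of losses, one algorithm comes within a factor $\mathcal O(\log\log T)$ on all segmentations at once. The factor is constant whenever $V$ grows regularly, for instance like $n^a\log^b n$. In general it cannot be improved: we construct a class of quadratic losses for which a single unknown change point costs a factor $\Omega(\log\log T)$. The upper bounds extend to dynamic regret.

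## 1 Introduction

How much is it worth to be told when the environment will change? A learner with this information restarts a minimax algorithm at each change and pays $V(\Lambda)$ on a segment of length $\Lambda$. Pasteris, Hicks, Mavroudis and Herbster [12] showed that for Lipschitz losses, where $V(n)\in\Theta(\sqrt n)$, the information is worth only a constant factor.

Their algorithm RESET spends order $\sqrt\Lambda$ per segment on mixing its base learners. This is affordable when $V(\Lambda)$ is itself of order $\sqrt\Lambda$. However, curved losses and curved action sets give faster rates, from $\log n$ to intermediate powers of $n$ [13]. Tracking algorithms for such problems have been designed one class at a time, using a curvature assumption such as exp-concavity.

We answer the question for all classes of bounded convex losses together.

- If $V$ grows regularly, then knowing the segmentation is worth only a constant factor. This covers every rate $n^a\log^b n$ with $a,b\ge0$.
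- For every class, it is worth at most a factor $\mathcal O(\log\log T)$.
- For some class, it is worth a factor $\Omega(\log\log T)$. So the conclusion of [12] does not hold throughout online convex optimisation.

Our algorithm, BRIDGE, rests on an inequality that converts low static regret into cheap mixing. In any problem, and for any $k\le n$, experts can be aggregated over $k$ trials at a cost of order
$$\frac{V(n)+\log (2n)}{\log(2n/k)}$$
per bit of description. Hence curvature never has to be assumed. The logarithm in the denominator pays for locating the change points.

The same method bounds dynamic regret. There we match, within the same factors, a learner who is told both the segmentation and the comparator's path length on each segment.

These results concern attainable regret. BRIDGE makes polynomially many calls to a base algorithm and to a convex feasibility problem, and for an arbitrary class neither need be tractable.

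**Related works:** Switching regret for experts was studied in [9]. The optimal bound for all segmentations was obtained for two experts in [11], and for Lipschitz losses and any number of experts in [12]. The strongly adaptive reductions [5, 10] accept any base algorithm, but add at least $\sqrt{\Lambda\log T}$ per segment to its bound. For mixable or exp-concave losses the overhead is logarithmic or polylogarithmic [7, 8, 18]. Dynamic regret has likewise been treated class by class [2, 16, 17, 19].

We use several ideas from earlier work. Our mixing step is Vovk's aggregating algorithm [15] with slack. The route from a Bernstein condition to approximate mixability is from [6]. The link between regret and the curvature of the Bayes risk is developed in [1]. The segment tree, and the sharing of its mixing costs in proportion to length, are as in [12].

**Notation:** We write $[n]:=\{1,\dots,n\}$ and $\lg:=\log_2$. Constants are absolute unless we say otherwise.

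## 2 Problem and Results

### 2.1 Online Convex Optimisation

A *problem* consists of a non-empty compact convex subset $\mathcal X$ of a normed space and a set $\mathcal L$ of continuous convex functions from $\mathcal X$ to $[0,1]$. Both are known. On trial $t\in[T]$ the learner picks $\boldsymbol x_t\in\mathcal X$ and is then shown some $\ell_t\in\mathcal L$. We take $T$ to be a power of two.

A *segment* is a non-empty set of consecutive trials. The *static regret* on a segment $\mathcal I$ is
$$R(\mathcal I):=\max_{\boldsymbol u\in\mathcal X}\sum_{t\in\mathcal I}(\ell_t(\boldsymbol x_t)-\ell_t(\boldsymbol u)).$$
Let $V(n)$ be the least bound on $R([n])$ that an algorithm can guarantee. It is attained, since algorithms are maps from histories to $\mathcal X$ and so form a compact space in the product topology. The problem is *trivial* if one action minimises every loss in $\mathcal L$.

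We assume that $\mathcal L$ contains a constant function, so that $V$ is non-decreasing. Adding one does not change $V$. Indeed, drawing the next loss uniformly from the previous ones cannot lower the expected regret. So a guarantee at horizon $n$ also holds at earlier times, and the learner can skip constant trials.

### 2.2 Switching Regret

A *segmentation* $\mathcal S$ is a partition of $[T]$ into segments. Its *switching regret* is $R^\dagger(\mathcal S):=\sum_{\mathcal I\in\mathcal S}R(\mathcal I)$. Our benchmark is the following.

**Theorem 2.1.** *If $\mathcal S$ is known in advance, the minimax value of $R^\dagger(\mathcal S)$ is $\sum_{\mathcal I\in\mathcal S}V(|\mathcal I|)$.*

*Proof.* Either player can treat each segment as a separate static game. □

A *rate* for the problem is a non-decreasing function $W$ with $W(n)\ge\max\{V(n),\lg(2n)\}$ for all $n\ge1$. For positive non-decreasing $W$, let $\kappa(W)\in[1,\infty]$ be the least $\kappa$ such that, for all powers of two $r\le n$,
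$$W(n)\le 2W(n/r)\quad\Longrightarrow\quad W(nr)\le\kappa W(n).$$
We call $W$ *regular* if $\kappa(W)<\infty$. Informally, a long plateau is never followed by a sudden rise.

If $\ln W(2^j)$ is concave in $j$ then $\kappa(W)\le2$. This applies to $\gamma n^a\lg^b(2n)$ for all $\gamma>0$ and $a,b\ge0$, and to any finite minimum of such functions. Define
$$W^\dagger(n):=W(n)\min\{\kappa(W),\ \lg\lg(4n)\}.$$

**Theorem 2.2.** *There is an absolute constant $C$ such that, for every problem, every rate $W$ and every segmentation $\mathcal S$, BRIDGE has*
$$R^\dagger(\mathcal S)\le C\sum_{\mathcal I\in\mathcal S}W^\dagger(|\mathcal I|).$$

*Proof.* See Section 4. □

The floor $\lg(2n)$ in the definition of a rate has no asymptotic effect.

**Theorem 2.3.** *For every non-trivial problem, BRIDGE has*
$$R^\dagger(\mathcal S)\in\mathcal O\Big(\sum_{\mathcal I\in\mathcal S}V(|\mathcal I|)\lg\lg(4|\mathcal I|)\Big)$$
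*for all $\mathcal S$. If $V$ is within a constant factor of a regular function, then*
$$R^\dagger(\mathcal S)\in\mathcal O\Big(\sum_{\mathcal I\in\mathcal S}V(|\mathcal I|)\Big).$$
*The constants depend only on the problem.*

*Proof.* By Lemma 4.2, a large enough multiple of $V$, or of the regular function, is a rate. Apply Theorem 2.2. □

The iterated logarithm is necessary.

**Theorem 2.4.** *There is a non-trivial problem with convex quadratic losses, a constant $c>0$, and infinitely many $T$ for which the following holds. For every algorithm there is a loss sequence, and a segmentation $\mathcal S$ with at most two segments, such that*
$$R^\dagger(\mathcal S)\ge c\,\lg\lg(T)\sum_{\mathcal I\in\mathcal S}V(|\mathcal I|).$$

*Proof.* See Section 5. □

The action set of this problem is infinite-dimensional, but the loss sequences for horizon $T$ involve only $\mathcal O(\log\log T)$ coordinates.

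### 2.3 Dynamic Regret

For a comparator sequence $\mathcal E=(\boldsymbol u_1,\dots,\boldsymbol u_T)$ in $\mathcal X$, the *dynamic regret* is
$$R^*(\mathcal E):=\sum_{t\in[T]}(\ell_t(\boldsymbol x_t)-\ell_t(\boldsymbol u_t)).$$
The *path length* $P(\mathcal E,\mathcal I)$ is the sum of $\|\boldsymbol u_{t+1}-\boldsymbol u_t\|$ over all $t$ with $t,t+1\in\mathcal I$. Let $V(n,P)$ be the minimax dynamic regret over $n$ trials against sequences of path length at most $P$. As in Theorem 2.1, a learner who is told $\mathcal S$ and a path-length budget $P_{\mathcal I}$ for each segment has minimax regret $\sum_{\mathcal I}V(|\mathcal I|,P_{\mathcal I})$.

**Theorem 2.5.** *For every problem, a variant of BRIDGE has the following guarantee. Take any $\mathcal E$ and $\mathcal S$. For each $\mathcal I\in\mathcal S$ take any rate $W_{\mathcal I}$ with $W_{\mathcal I}(n)\ge V(n,P(\mathcal E,\mathcal I))$ for all $n$. Then, for an absolute constant $C$,*
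$$R^*(\mathcal E)\le C\sum_{\mathcal I\in\mathcal S}W_{\mathcal I}^\dagger(|\mathcal I|).$$

*Proof.* See Section 4.5. □

We may always take $W_{\mathcal I}(n)=V(n,P(\mathcal E,\mathcal I))+\lg(2n)$. For Lipschitz losses in Euclidean space we may take a multiple of $\sqrt{(1+P(\mathcal E,\mathcal I))n}$ by [19]. This rate is regular, so we recover the dynamic regret bound of [12].

## 3 The Algorithm

### 3.1 The Base Algorithm

For each segment $\mathcal J$, the *copy on $\mathcal J$* is a minimax algorithm for horizon $|\mathcal J|$, run on the trials of $\mathcal J$. Its static regret there is at most $V(|\mathcal J|)$. To obtain Theorem 2.2 for one particular $W$, any algorithm with regret at most $W(|\mathcal J|)$ will do.

### 3.2 The Mixing Rule

All distributions $p$ on $\mathcal L$ are finitely supported. Let
$$\Phi(p):=\min_{\boldsymbol x\in\mathcal X}\mathbb E_{\ell\sim p}\,\ell(\boldsymbol x),$$
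and fix a minimiser $\boldsymbol x_p$. For an integer $j\ge0$, the *mixing scale* $m_j$ is the least $m\ge32$ such that, for all $p$ and all $\boldsymbol y\in\mathcal X$, the variable $Z:=\ell(\boldsymbol y)-\ell(\boldsymbol x_p)$ satisfies
$$\frac{\mathbb E_pZ^2}{m^2}-\frac{\mathbb E_pZ}{m}\le2^{-j}.\tag{1}$$
It exists because $|Z|\le1$ and $\mathbb E_pZ\ge0$.

The subroutine $\mathrm{MIX}(j)$ combines finitely many *experts*, each of which is an algorithm with a prior probability $\pi(e)$. On trial $t$, let $\boldsymbol y_t^e$ be the action of expert $e$. Let the probability $\pi_t(e)$ be proportional to $\pi(e)\exp(-L_e/m_j)$, where $L_e$ is the loss of $e$ so far. The subroutine plays any $\boldsymbol x\in\mathcal X$ such that
$$\ell(\boldsymbol x)\le-m_j\ln\sum_e\pi_t(e)\exp(-\ell(\boldsymbol y_t^e)/m_j)+2^{-j}m_j\qquad\text{for all }\ell\in\mathcal L.\tag{2}$$
Lemma 4.4 shows that such an action exists.

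### 3.3 BRIDGE

The *segment tree* has root $[T]$, and the children of a vertex are its two halves. A vertex $v$ of height $h(v)$ is a segment of length $2^{h(v)}$. For a segment $\mathcal J$:

- $h(\mathcal J)$ is the height of the smallest vertex containing $\mathcal J$.
- $g(\mathcal J)$ is the largest $g$ such that $\mathcal J$ is a union of vertices of height $g$.

For each vertex $v$ and segment $\mathcal D\subseteq v$ we define an algorithm $\mathcal A(v,\mathcal D)$ that plays on the trials of $\mathcal D$. If $v$ is a leaf, it is the copy on $\mathcal D$. Otherwise it is $\mathrm{MIX}(h(v))$ with the following experts.

1. There is one expert for each segment $\mathcal J\subseteq\mathcal D$ that meets both children of $v$, and one for $\mathcal J=\emptyset$.
2. On $\mathcal J$, the expert plays the copy on $\mathcal J$. For each child $v'$ of $v$, it plays $\mathcal A(v',\mathcal D')$ on $\mathcal D':=(\mathcal D\setminus\mathcal J)\cap v'$, provided this set is non-empty.
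3. A non-empty $\mathcal J$ has prior $8^{-(h(v)-g(\mathcal J)+1)}$. The empty expert has the remaining mass.

At most $4^d$ segments in $v$ have $h(v)-g(\mathcal J)=d$. Hence the empty expert has prior at least $3/4$.

BRIDGE is the algorithm $\mathcal A([T],[T])$.

### 3.4 Comparison to RESET

RESET runs copies only on vertices of the tree, so it covers a segment of length $\Lambda$ with about $\lg\Lambda$ copies. Their regrets form a geometric series when $V(n)=\sqrt n$, but not when $V$ grows slowly. BRIDGE allows a copy on any segment that spans the midpoint of a vertex, and pays for the precision of its endpoints.

RESET also mixes by averaging. The action in (2) need not be an average of the experts' actions, so it can exploit whatever makes $V$ small.

## 4 Analysis

We prove Theorem 2.2 and then adapt the proof to Theorem 2.5. The lemmas of this section and the next are proved in Appendix A.

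### 4.1 Static Regret Bounds the Mixing Scales

The first lemma shows that a Jensen gap of $\Phi$ which takes $N$ samples to detect costs regret at every time scale beyond $N$.

**Lemma 4.1.** *Let $p$ be a distribution on $\mathcal L$ and let $N\ge1$. Let $\zeta$ be a function on the support of $p$ with $|\zeta|\le1/4$, $\mathbb E_p\zeta=0$ and $\mathbb E_p\zeta^2\le1/N$. Put $p_\theta:=(1+\theta\zeta)p$ and $\Delta:=2\Phi(p)-\Phi(p_1)-\Phi(p_{-1})$. Then for all $n$,*
$$V(n)\ge\frac{N\Delta}{500}\ln\Big(1+\frac nN\Big).$$

**Lemma 4.2.** *For every non-trivial problem there is $c>0$ with $V(n)\ge c\lg(2n)$ for all $n$.*

A violation of (1) produces such a gap. This gives our key inequality.

**Lemma 4.3.** *For all $j\ge0$ we have $m_j\le m_{j+1}\le\sqrt2\,m_j$. For every rate $W$ and all integers $i\ge j\ge0$,*
$$(i-j+1)\,m_j\le12000\,W(2^i).\tag{3}$$

### 4.2 Mixing

**Lemma 4.4.** *An action satisfying (2) always exists. Over at most $2^j$ trials, the loss of $\mathrm{MIX}(j)$ exceeds that of any expert $e$ by at most $m_j(1+\ln(1/\pi(e)))$.*

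### 4.3 Performing the Recursion

Define the *price* of a segment $\mathcal J$ by
$$\psi(\mathcal J):=(h(\mathcal J)-g(\mathcal J)+1)\,m_{h(\mathcal J)}.$$
Applying Lemma 4.4 down the tree shows that BRIDGE competes with every restart schedule.

**Lemma 4.5.** *For every segmentation $\mathcal P$, the loss of BRIDGE is at most the total loss of the copies on the segments of $\mathcal P$, plus $15\sum_{\mathcal J\in\mathcal P}\psi(\mathcal J)$.*

### 4.4 Cutting the Segments

A long segment with precisely placed endpoints has a high price. We therefore cut it into pieces that become shorter, and more precisely placed, towards its ends.

**Lemma 4.6.** *For every rate $W$, every segment $\mathcal I$ has a partition $\mathcal P_{\mathcal I}$ into segments with*
$$\sum_{\mathcal J\in\mathcal P_{\mathcal I}}\big(W(|\mathcal J|)+\psi(\mathcal J)\big)\in\mathcal O(W^\dagger(|\mathcal I|)).$$

Apply Lemma 4.5 to $\mathcal P:=\bigcup_{\mathcal I\in\mathcal S}\mathcal P_{\mathcal I}$. The copy on $\mathcal J\in\mathcal P_{\mathcal I}$ has regret at most $W(|\mathcal J|)$ against the best action for $\mathcal I$. Hence
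$$R^\dagger(\mathcal S)\le\sum_{\mathcal I\in\mathcal S}\sum_{\mathcal J\in\mathcal P_{\mathcal I}}\big(W(|\mathcal J|)+15\psi(\mathcal J)\big),$$
and Lemma 4.6 gives Theorem 2.2.

### 4.5 Dynamic Regret Analysis

Replace each non-empty expert $\mathcal J$ by experts $(\mathcal J,l)$ for $l\in[T]$, multiplying its prior by $2^{-l}$. The empty expert again takes the remaining mass.

On $\mathcal J$, expert $(\mathcal J,l)$ runs an algorithm whose regret is at most $l\,m_{h(\mathcal J)}$ against every sequence whose path length $P$ satisfies $V(|\mathcal J|,P)\le l\,m_{h(\mathcal J)}$. Such an algorithm exists by compactness, because the sets of algorithms that work for the individual budgets $P$ are non-empty, closed and nested.

Cut each $\mathcal I\in\mathcal S$ by Lemma 4.6, using the rate $W_{\mathcal I}$. For a piece $\mathcal J$ of length at least two, choose
$$l:=1+\lfloor V(|\mathcal J|,P(\mathcal E,\mathcal I))/m_{h(\mathcal J)}\rfloor.$$
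This lies in $[T]$, as the numerator is at most $T$ and the denominator is at least 32. The regret of the chosen algorithm against $\mathcal E$ on $\mathcal J$ is at most $l\,m_{h(\mathcal J)}$. The smaller prior adds at most $l\,m_{h(\mathcal J)}$ to the bound of Lemma 4.5. Together these are at most $2W_{\mathcal I}(|\mathcal J|)+2\psi(\mathcal J)$. A piece of length one has regret at most $V(1)$. Hence
$$R^*(\mathcal E)\le\sum_{\mathcal I\in\mathcal S}\sum_{\mathcal J\in\mathcal P_{\mathcal I}}\big(2W_{\mathcal I}(|\mathcal J|)+17\psi(\mathcal J)\big),$$
which proves Theorem 2.5.

## 5 The Lower Bound

### 5.1 The Construction

We first build a problem for one horizon, and rescale its losses into $[0,1]$ at the end. Let $K$ be a sufficiently large integer, $L:=16\cdot4^K$ and $T:=2^L$. Then $K\in\Theta(\lg\lg T)$. There are $K$ *types* $k\in\{K+1,\dots,2K\}$, with parameters
$$q_k:=2^k,\qquad n_k:=\frac{T}{256^{q_k}},\qquad\sigma_k:=\frac1{q_k\sqrt{n_k}},\qquad\lambda_k:=\frac1{4q_kn_k}.$$
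Note that $n_k\ge\sqrt T$.

An action is a pair $(x,\boldsymbol y)\in[0,1]\times[0,1]^K$, with the coordinates of $\boldsymbol y$ indexed by types. The losses are the zero function and
$$f_{k,\pm}(x,\boldsymbol y):=\lambda_k\big(x^2+\|\boldsymbol y-x\boldsymbol e_k\|_2^2\big)\pm\sigma_kx.$$
The quadratic form in brackets has eigenvalues in $[1/3,3]$, and $\lambda_k/\sigma_k\le T^{-1/4}$. So on the action set,
$$\nabla^2f_{k,\pm}\succeq\tfrac23\lambda_kI,\qquad\|\nabla f_{k,\pm}\|_2^2\le4\sigma_k^2=\frac{16\lambda_k}{q_k},\qquad|f_{k,\pm}|\le T^{-1/4}.\tag{4}$$

A switching comparator can wait for a lucky stretch that passes through all the types, and gain a constant from each.

**Lemma 5.1.** *For every algorithm there is a loss sequence, and a segmentation $\mathcal S$ with at most two segments, such that $R^\dagger(\mathcal S)\ge K/4$.*

### 5.2 The Static Regret

We now show that the types do not add up in the static game. This is the purpose of $\boldsymbol y$: when the mix of types changes, the best $\boldsymbol y$ moves, and the learner profits by restarting.

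Write $\lambda(t)$ and $q(t)$ for the parameters of the loss on trial $t$. For the zero loss put $\lambda(t)=0$ and $q(t)=q_{2K}$. Let $A_t:=\sum_{s\le t}\lambda(s)$. Following [3], let $\mathrm{GD}(\alpha)$ be projected gradient descent, started at the origin, with step size $3/(2(\alpha+A_t))$ after trial $t$.

**Lemma 5.2.** *Over any number of trials, the regret of $\mathrm{GD}(\alpha)$ against an action $\boldsymbol u$ is at most*
$$\frac\alpha3\|\boldsymbol u\|_2^2+12\sum_t\frac{\lambda(t)}{q(t)(\alpha+A_t)}.\tag{5}$$
*In particular, $\mathrm{GD}(1)$ has static regret at most $L$ over at most $T$ trials.*

For $i\in\{0,\dots,L\}$, let $t_i$ be the first trial with $A_t\ge2^i$, or $T$ if there is none. For each such $i$ we define two experts. The first runs $\mathrm{GD}(2^i)$. The second runs $\mathrm{GD}(1)$ and restarts it from scratch after trial $t_i$.

**Lemma 5.3.** *On every sequence of $T$ losses, one of these $2L+2$ experts has static regret $\mathcal O(1)$.*

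By (4), every loss $f$ satisfies $\nabla^2f\succeq\eta\nabla f\nabla f^\top$ with $\eta=2^K/12$, so $e^{-\eta f}$ is concave. For such losses, the exponentially weighted average of $M$ experts has regret at most $\ln(M)/\eta$ against each of them [4, Theorem 3.2]. Here this is $12\cdot2^{-K}\ln(2L+2)\in\mathcal O(1)$. Thus $V(T)\in\mathcal O(1)$.

### 5.3 A Single Problem

Replace each loss $f$ by $1/2+L^2f$. By (4) its values are within $T^{-1/8}$ of $1/2$. The minimax static regret at horizon $T$ becomes $\mathcal O(L^2)$, and the bound of Lemma 5.1 becomes $KL^2/4$.

Take these problems for $K_1<K_2<\cdots$, with parameters $L_i,T_i$ and minimax regrets $V_i$. Let $\mathcal X$ be the product of their action sets, with the factors scaled so that it is compact in Hilbert space. Let $\mathcal L$ be the union of their loss classes, each acting on its own factor.

Playing the factors separately gives $V(T_i)\le\sum_lV_l(T_i)$. For $l<i$, (5) gives $V_l(T_i)\le C_lL_i$, where $C_l$ depends only on $K_l$. For $l>i$ we have $V_l(T_i)\le2T_iT_l^{-1/8}$. So $V(T_i)\in\mathcal O(L_i^2)$ if the $K_i$ grow fast enough.

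For a segmentation of $[T_i]$ with at most two segments, $\sum_{\mathcal I}V(|\mathcal I|)\le2V(T_i)\in\mathcal O(L_i^2)$. Lemma 5.1 forces switching regret $K_iL_i^2/4$ on some such segmentation. This proves Theorem 2.4.

## References

[1] J. Abernethy, A. Agarwal, P. Bartlett and A. Rakhlin. A stochastic view of optimal regret through minimax duality. COLT, 2009.

[2] D. Baby and Y.-X. Wang. Optimal dynamic regret in exp-concave online learning. COLT, 2021.

[3] P. Bartlett, E. Hazan and A. Rakhlin. Adaptive online gradient descent. NIPS, 2007.

[4] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[5] A. Daniely, A. Gonen and S. Shalev-Shwartz. Strongly adaptive online learning. ICML, 2015.

[6] T. van Erven, P. Grünwald, N. Mehta, M. Reid and R. Williamson. Fast rates in statistical and online learning. JMLR, 2015.

[7] A. György, T. Linder and G. Lugosi. Efficient tracking of large classes of experts. IEEE Transactions on Information Theory, 2012.

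[8] E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. ICML, 2009.

[9] M. Herbster and M. Warmuth. Tracking the best expert. Machine Learning, 1998.

[10] K.-S. Jun, F. Orabona, S. Wright and R. Willett. Improved strongly adaptive online learning using coin betting. AISTATS, 2017.

[11] R. Panigrahy and P. Popat. Optimal amortized regret in every interval. arXiv:1304.7577, 2013.

[12] S. Pasteris, C. Hicks, V. Mavroudis and M. Herbster. Online convex optimisation: the optimal switching regret for all segmentations simultaneously. arXiv:2405.20824, 2024.

[13] K. Sridharan and A. Tewari. Convex games in Banach spaces. COLT, 2010.

[14] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[15] V. Vovk. A game of prediction with expert advice. Journal of Computer and System Sciences, 1998.

[16] Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan and L. Zhang. From switching to dynamic regret: a simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.

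[17] Y.-H. Wang, P. Zhao and Z.-H. Zhou. On the relation between interval regret and dynamic regret. arXiv:2609.34423, 2026.

[18] F. Willems. Coding for a binary independent piecewise-identically-distributed source. IEEE Transactions on Information Theory, 1996.

[19] L. Zhang, S. Lu and Z.-H. Zhou. Adaptive online learning in dynamic environments. NeurIPS, 2018.

## A Proofs

### A.1 Lemma 4.1

We average Le Cam's two-point method over $\theta$. The function $\phi(\theta):=\Phi(p_\theta)$ is concave on $[-4,4]$. Let $\nu:=-\phi''$, a non-negative measure on $(-4,4)$. Its second differences satisfy
$$\Delta_\delta(\theta):=2\phi(\theta)-\phi(\theta-\delta)-\phi(\theta+\delta)=\int(\delta-|s-\theta|)_+\,\nu(ds).$$
In particular $\Delta=\Delta_1(0)\le\nu([-1,1])$. So for $0<\delta\le1/2$,
$$\int_{-3/2}^{3/2}\Delta_\delta(\theta)\,d\theta\ge\delta^2\nu([-1,1])\ge\delta^2\Delta.\tag{6}$$

Run a minimax algorithm for horizon $n$ on losses drawn independently from $p_\theta$. Call $\mathbb E_{p_\theta}\ell(\boldsymbol x)-\phi(\theta)\ge0$ the *excess* of $\boldsymbol x$ at $\theta$, and let $e_t(\theta)$ be the expected excess of $\boldsymbol x_t$. Comparing with the action $\boldsymbol x_{p_\theta}$ gives $V(n)\ge\sum_{t\le n}e_t(\theta)$.

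Fix $t$, put $\delta:=\frac12\min\{1,\sqrt{N/t}\}$, and let $|\theta|\le3/2$. Since $p_{\theta-\delta}\ge p/2$,
$$\mathrm{KL}(p_{\theta+\delta}\|p_{\theta-\delta})\le\chi^2(p_{\theta+\delta}\|p_{\theta-\delta})\le8\delta^2/N\le2/t.$$
So the two laws $Q,Q'$ of the first $t-1$ losses have divergence at most 2. The Bretagnolle–Huber inequality $\sum\min\{Q,Q'\}\ge\frac12e^{-\mathrm{KL}(Q\|Q')}$ [14, Lemma 2.6] shows that their overlap is at least $e^{-2}/2$.

The excesses of any action at $\theta-\delta$ and $\theta+\delta$ sum to at least $\Delta_\delta(\theta)$. Hence
$$e_t(\theta-\delta)+e_t(\theta+\delta)\ge\tfrac12e^{-2}\Delta_\delta(\theta).$$
Integrating over $|\theta|\le3/2$ and using (6) gives
$$\frac14\int_{-2}^2e_t(\theta)\,d\theta\ge\frac{\delta^2\Delta}{16e^2}\ge\frac\Delta{500}\min\Big\{1,\frac Nt\Big\}\ge\frac\Delta{500}\cdot\frac N{N+t-1}.$$
Summing over $t\le n$ proves the lemma.

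### A.2 Lemma 4.2

By compactness, some finite subset of $\mathcal L$ has no common minimiser. On the simplex of distributions over this subset, $\Phi$ is continuous and concave. It is not affine, because its value at the centre exceeds the average of its values at the corners.

So $\Phi$ fails to be affine on some closed line segment in the relative interior, and hence on arbitrarily short subsegments of it. A short enough subsegment has endpoints $(1\pm\zeta)p$ with $|\zeta|\le1/4$ and $\mathbb E_p\zeta=0$. Concavity then gives $\Delta>0$. Apply Lemma 4.1 with $N=1$.

### A.3 Lemma 4.3

Condition (1) for $j+1$ implies it for $j$, so $m_j\le m_{j+1}$. Since $\mathbb E_pZ\ge0$, the left side of (1) at $\sqrt2\,m$ is at most half its value at $m$. So $m_{j+1}\le\sqrt2\,m_j$.

If $m_j=32$, then (3) follows from $W(2^i)\ge i+1$. Otherwise take any $m\in[32,m_j)$, and take $p$ and $\boldsymbol y$ that violate (1). Write $\mu:=\mathbb E_pZ$ and $s^2:=\mathbb E_pZ^2$. Then
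$$0\le\mu<s^2/m,\qquad s^2/m^2>2^{-j}.$$
As $\mu^2\le\mu\le s^2/32$, we have $\operatorname{Var}_pZ\ge s^2/2$.

Put $\zeta:=4(\mu-Z)/m$ and $N:=m^2/(16s^2)$. These satisfy the conditions of Lemma 4.1. Bound $\Phi(p_1)$ from above using the action $\boldsymbol y$, and $\Phi(p_{-1})$ using $\boldsymbol x_p$. Since $2p-p_{-1}=p_1$, this gives
$$\Delta\ge-\mathbb E_{p_1}Z=\frac{4\operatorname{Var}_pZ}m-\mu\ge\frac{s^2}m.$$
So $N\Delta\ge m/16$ and $1/N\ge16\cdot2^{-j}$. Lemma 4.1 now gives
$$W(2^i)\ge V(2^i)\ge\frac m{8000}\ln(1+16\cdot2^{i-j})\ge\frac{(i-j+1)\,m}{12000}.$$
Let $m$ increase to $m_j$.

### A.4 Lemma 4.4

Write $m=m_j$. Since $e^z\le1+z+z^2$ for $|z|\le1$, condition (1) gives, for all $p$ and $\boldsymbol y$,
$$\mathbb E_p\exp\big((\ell(\boldsymbol x_p)-\ell(\boldsymbol y))/m\big)\le1+2^{-j}.$$
Average this over the experts and apply Jensen's inequality to obtain
$$\mathbb E_p\Big[\ell(\boldsymbol x_p)+m\ln\sum_e\pi_t(e)\exp(-\ell(\boldsymbol y_t^e)/m)\Big]\le2^{-j}m.$$
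With $\boldsymbol x_p$ replaced by a general action, the left side is continuous and convex in the action, and linear in $p$. By the minimax theorem, for each finite subset of $\mathcal L$ some action satisfies the inequality in (2) on that subset. By compactness, some action satisfies it on all of $\mathcal L$.

Now sum (2) over the trials. The logarithmic terms telescope to $-m\ln\sum_e\pi(e)\exp(-L_e/m)$, where $L_e$ is the total loss of $e$. This is at most $L_e+m\ln(1/\pi(e))$ for each $e$. The slack terms total at most $m$.

### A.5 Lemma 4.5

For a vertex $v$, let $\mathcal D_v$ be the union of the segments of $\mathcal P$ that are contained in $v$. Call $v$ *visited* if $\mathcal D_v\neq\emptyset$.

At a visited internal vertex, at most one of these segments meets both children. Compare $\mathcal A(v,\mathcal D_v)$ with the expert for that segment, or with the empty expert if there is none. The chosen expert plays $\mathcal A(v',\mathcal D_{v'})$ in each visited child $v'$.

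By induction from the root, the loss of BRIDGE is at most the loss of the copies on $\mathcal P$, plus one term from Lemma 4.4 for each visited internal vertex $v$. We charge these terms to the segments of $\mathcal P$.

1. *The expert is a segment $\mathcal J$.* Then $h(v)=h(\mathcal J)$, and the term is at most $(1+\ln8)\psi(\mathcal J)\le4\psi(\mathcal J)$. Each $\mathcal J$ arises at most once in this way.

2. *The expert is empty and $\mathcal D_v\ne v$.* The term is at most $2m_{h(v)}$. Some $\mathcal J\in\mathcal P$ meets $v$ without being contained in it, and we charge the term to $\mathcal J$. As $\mathcal D_v\neq\emptyset$, this $\mathcal J$ does not contain $v$. So $v$ contains an endpoint of $\mathcal J$, and $g(\mathcal J)<h(v)<h(\mathcal J)$. Each $\mathcal J$ is charged at most twice per height in this range, for a total of at most $4\psi(\mathcal J)$.

3. *The expert is empty and $\mathcal D_v=v$.* Share $2m_{h(v)}$ among the segments in $v$ in proportion to their lengths. By Lemma 4.3, a segment $\mathcal J$ with $h(\mathcal J)=h$ receives in total at most
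$$\sum_{j\ge h}2m_j2^{h-j}\le2m_h\sum_{d\ge0}2^{-d/2}\le7\psi(\mathcal J).$$

Each $\mathcal J$ is therefore charged at most $15\psi(\mathcal J)$.

### A.6 Lemma 4.6

Let $a:=\lfloor\lg|\mathcal I|\rfloor$ and $w_j:=W(2^j)$, so that $w_a\le W(|\mathcal I|)$. Take any heights $a=j_0>j_1>\dots>j_r=0$. Let $\mathcal I_i$ be the union of the vertices of height $j_i$ that are contained in $\mathcal I$. Then $\mathcal I_0$ is a single vertex or empty, and $\mathcal I_0\subseteq\dots\subseteq\mathcal I_r=\mathcal I$.

For $i\ge1$, at most two vertices of height $j_{i-1}$ meet $\mathcal I$ without being contained in it. Their intersections with $\mathcal I_i$ partition $\mathcal I_i\setminus\mathcal I_{i-1}$. Each non-empty intersection is a segment with $h\le j_{i-1}$ and $g\ge j_i$. Let $\mathcal P_{\mathcal I}$ consist of these segments, and of $\mathcal I_0$ if it is non-empty. The sum in the lemma is then at most
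$$w_a+m_a+\sum_{i=1}^r\big(2w_{j_{i-1}}+4(j_{i-1}-j_i)\,m_{j_{i-1}}\big).\tag{7}$$
By (3), $m_a\in\mathcal O(w_a)$. We give two choices of heights, and use the better one.

*First choice.* Put $j_i:=\max\{0,a+1-2^i\}$, so that $r=\lceil\lg(a+1)\rceil$. For $i\in[r]$,
$$j_{i-1}-j_i\le2^{i-1}=a-j_{i-1}+1.$$
By (3), every summand in (7) is $\mathcal O(w_a)$. The total is $\mathcal O(w_a\lg\lg(4|\mathcal I|))$.

*Second choice.* Let $j_i$ be the largest $j<j_{i-1}$ with $w_j<w_{j_{i-1}}/2$, or 0 if there is none. Write $j:=j_{i-1}$ and $d:=j-j_i-1$. Then $w_j\le2w_{j-d}$, so $w_{j+d}\le\kappa(W)w_j$. By (3),
$$(j-j_i)\,m_j=(d+1)\,m_j\le12000\,w_{j+d}\le12000\,\kappa(W)\,w_j.$$
Each of $w_{j_1},\dots,w_{j_{r-1}}$ is less than half its predecessor. So (7) is $\mathcal O(\kappa(W)w_a)$.

### A.7 Lemma 5.1

A *test of type $k$* consists of $n_k$ losses $f_{k,\pm}$ with independent uniform signs. It is *passed* if the signs sum to at most $-\sqrt{n_k}$. By the central limit theorem, this has probability at least $1/8$ when $K$ is large. On a passed test, the action $(1,\boldsymbol 0)$ has total loss at most
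$$2\lambda_kn_k-\sigma_k\sqrt{n_k}=-\frac1{2q_k}.$$

An *attempt* runs $q_k$ tests of type $k$ for $k=2K,2K-1,\dots,K+1$ in turn, and is abandoned at the first failed test. The adversary repeats attempts until one succeeds, and then plays the zero loss. The sequence is cut off at trial $T$.

From any test of type $k$ to the end of the attempt there are at most $2q_k$ tests. So, without the cut-off, that test is run at most $8^{2q_k}$ times in expectation. The expected number of trials until success is at most
$$\sum_kq_k64^{q_k}n_k=T\sum_kq_k4^{-q_k}\le T/2.$$
By Markov's inequality, an attempt succeeds by trial $T$ with probability at least $1/2$.

In that event, compare with the sequence that plays the origin until the successful attempt begins, and $(1,\boldsymbol 0)$ from then on. Its loss is at most $-K/2$. Otherwise compare with the origin, whose loss is 0.

The type on each trial is determined by the past and the sign is fresh, so every algorithm has non-negative expected loss. The expected switching regret is therefore at least $K/4$, and some outcome attains this.

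### A.8 Lemma 5.2

Let $f_t$ be the loss on trial $t$, let $\boldsymbol z_t$ be the iterate, and put $d_t:=\|\boldsymbol z_t-\boldsymbol u\|_2^2$. Strong convexity and the non-expansiveness of projection give
$$f_t(\boldsymbol z_t)-f_t(\boldsymbol u)\le\frac{\alpha+A_t}3(d_t-d_{t+1})-\frac{\lambda(t)}3d_t+\frac{3\|\nabla f_t(\boldsymbol z_t)\|_2^2}{4(\alpha+A_t)}.$$
The first two terms telescope to at most $\alpha d_1/3$. Bounding the third by (4) gives (5).

We also have the integral bound
$$\sum_{s\le t}\frac{\lambda(s)}{\alpha+A_s}\le\ln\Big(1+\frac{A_t}\alpha\Big).\tag{8}$$
As $A_T\le\sqrt T$ and $q(t)\ge2^K$, the regret of $\mathrm{GD}(1)$ over at most $T$ trials is at most $(K+1)/3+12\cdot2^{-K}L\le L$.

### A.9 Lemma 5.3

We may assume that $A_T>0$. When $A_t>0$, let $\boldsymbol\omega_t$ be the probability vector whose $k$-th coordinate is the fraction of $A_t$ contributed by type $k$. The loss of $(x,\boldsymbol y)$ on $[t]$ equals
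$$A_t\|\boldsymbol y-x\boldsymbol\omega_t\|_2^2+(\text{terms not involving }\boldsymbol y).\tag{9}$$
So some best action for $[T]$ has the form $\boldsymbol u=(x,x\boldsymbol\omega_T)$, and $\|\boldsymbol u\|_2^2\le2x^2$. Let $\alpha$ be the largest power of two in $[1,T]$ with $\alpha x^2\le1$.

Call a type *light* if its coordinate in $\boldsymbol\omega_T$ is at most $1/(KL)$, and *heavy* otherwise. Let $B_t$ be the part of $A_t$ contributed by light types. Then $B_T\le A_T/L$.

**Case 1: some $t=t_i$ has $A_t\ge L^4\alpha$ and $B_t\ge2A_t/L$.**

Since $A_t\le\sqrt T$ we have $\alpha<T$, and so $\alpha x^2>1/2$. The light coordinates of $\boldsymbol\omega_t-\boldsymbol\omega_T$ sum to at least $1/L$. Hence $\|\boldsymbol\omega_t-\boldsymbol\omega_T\|_2^2\ge1/(KL^2)$. By (9), the action $(x,x\boldsymbol\omega_t)$ beats $\boldsymbol u$ on $[t]$ by at least
$$\frac{A_tx^2}{KL^2}\ge\frac{L^2}{2K}\ge2L.$$
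By Lemma 5.2, the expert that restarts after $t_i$ has regret at most $L$ against this action on $[t]$, and at most $L$ against $\boldsymbol u$ afterwards. Its static regret is therefore at most 0.

**Case 2: there is no such $t_i$.**

We use $\mathrm{GD}(\alpha)$. The first term of (5) is at most $2/3$. We cover the trials with non-zero loss by three groups, and bound the contribution of each to the sum in (5).

*Trials of heavy type.* Let $k$ be the smallest heavy type. It contributes at most $T\lambda_k\le256^{q_k}$ to $A_T$, so $A_T\le KL\cdot256^{q_k}$. Every heavy trial has $q(t)\ge q_k$. By (8), these trials contribute at most
$$\frac{\ln(1+KL\cdot256^{q_k})}{q_k}\le\ln256+2^{-K}\ln(2KL)\in\mathcal O(1).$$

*Trials with $A_t<L^4\alpha$.* By (8), these contribute at most $2^{-K}\ln(1+L^4)\in\mathcal O(1)$.

*Trials of light type with $A_t\ge L^4\alpha$.* Since $L^4\alpha$ is a power of two, each such trial has $2^{i-1}\le A_t<2^i$ for some $i\in[L]$ with $2^{i-1}\ge L^4\alpha$. Fix an $i$ for which such trials exist. They all lie in $[t_i]$, and $2^{i-1}\le A_{t_i}\le2^{i+1}$. As Case 1 fails, $B_{t_i}<2^{i+2}/L$. So these trials contribute at most $B_{t_i}/2^{i-1}\le8/L$. The total over all $i$ is at most 8.

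Hence $\mathrm{GD}(\alpha)$ has static regret $\mathcal O(1)$, as required.
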